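# The Limits of Randomised Optimism via Entrywise Mutation for Matrix Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to play an unknown zero-sum game is to perturb each entry of the estimated payoff matrix and use a maximin strategy of the result. UCB (O'Donoghue et al., 2021) perturbs deterministically, while COEBL (Lin, 2025) uses a random mutation operator. Over $T$ rounds of an $m\times m$ game, both have Nash regret $O(m\sqrt{T\log T})$, roughly $\sqrt m$ times the minimax rate.

We prove that redesigning the operator cannot close this gap. In large games, every entrywise operator whose outputs stay within polylogarithmically many standard errors of the truth has regret $\tilde\Omega(m\sqrt T)$. It need not be optimistic, monotone or Gaussian. For operators with bounded outputs the optimal regret is $\Theta(\min\{T,m\sqrt{T\log m}\})$, and a deterministic operator attains it.

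We also settle Lin's conjecture on the mutation rate $c$ of COEBL. The guarantee, previously stated for $c\ge8$, holds for all $c\ge2$ and is tight. For $c<2$ and fixed $m$, the worst-case regret is $\tilde\Theta(T^{1-c/4})$.

## 1 Introduction

### 1.1 Two-Player Zero-Sum Games

In the game with payoff matrix $A\in[0,1]^{m\times m}$, a row player who knows $A$ can secure the value
$$V_A^*=\max_{x\in\Delta_m}\min_{j\in[m]}x^\top Ae_j .$$
We study a learner who does not know $A$. After each round it sees the opponent's action and a noisy payoff. Its Nash regret is its expected total shortfall from $V_A^*$.

The minimax Nash regret is $\tilde\Theta(\sqrt{mT})$. EXP3 attains this rate without using the opponent's actions, and games with constant rows give the matching bandit lower bound (Auer et al., 2002).

### 1.2 Evolutionary Bandit Learning

Lin (2025) proposed COEBL, which applies an independent Gaussian mutation to every entry of the empirical matrix and solves the mutated game. That paper gives the bound $O(m\sqrt{T\log T})$ for mutation rates $c\ge8$ and reports experiments in which randomised optimism beats deterministic optimism. It conjectures that the bound survives down to some threshold below 8, and it suggests more sophisticated mutation operators as a route to better performance.

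We locate the threshold and determine how much a different operator can gain in the worst case.

### 1.3 Contributions

1. **A lower bound for entrywise mutation (Theorem 1).** It covers arbitrary randomised functions of an entry's own observations, subject to a weak accuracy condition.
2. **A matching deterministic operator (Theorem 2).** Among such operators with bounded outputs, randomisation gains at most a constant factor.
3. **Joint mutation escapes the bound (Proposition 1).** With the same accuracy, mutating the whole matrix jointly gives regret $\tilde O(\sqrt{mT})$.
4. **The regret of COEBL at every mutation rate (Theorem 3).** The threshold is $c=2$. For $1\le c<2$, the randomness of the mutation makes the regret polynomially worse.

### 1.4 Related Works

#### Regret Analysis of Bandit Learning in Matrix Games

O'Donoghue et al. (2021) prove the $\tilde O(m\sqrt T)$ bound for UCB. They and Ito et al. (2026) note that adversarial bandit algorithms have a better guarantee. Y. Zhang (2026) obtains regret $O(\log^2T)$ with a game-dependent constant, and Abe et al. (2026) analyse Thompson sampling in self-play.

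The closest lower bounds concern particular algorithms on $2\times2$ games. Maiti et al. (2023) prove an $\Omega(\sqrt{T\log T})$ bound for UCB. O'Donoghue et al. (2021) show that Thompson sampling can have linear regret because of a column that the opponent never plays. Our Lemma 1 builds on their idea, but the opponent first samples each column and then abandons it at a stopping time tailored to the operator. We know of no earlier lower bound of order $m\sqrt T$ for these algorithms.

#### Entrywise Bonuses and Exploration Rates

Sample complexity lower bounds involving the product of the two action counts are known for reward-agnostic and reward-free learning (K. Zhang et al., 2020; Liu et al., 2021). Those bounds hold for every learner, so their methods cannot give a bound that EXP3 violates. Cui and Du (2022) improve upper bounds in offline games by replacing entrywise bonuses with strategy-wise ones.

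The bonus in Theorem 2 adapts MOSS (Audibert and Bubeck, 2009). In ordinary bandits, too small an exploration constant is known to cause polynomial regret (Audibert et al., 2009).

## 2 Preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, $e_j$ for a unit vector, $1\vee n=\max\{1,n\}$ and $u_+=\max\{u,0\}$. Logarithms are natural, and a tilde in asymptotic notation hides powers of $\log T$. Throughout,
$$m\ge2,\qquad T\ge2m^2,\qquad L=\log(2T^2m^2),\qquad \lambda=4\log T .$$
For a matrix $P$, let $x(P)$ be the maximiser of $\min_jx^\top Pe_j$ over $\Delta_m$ that has least Euclidean norm.

### 2.2 Two-Player Zero-Sum Games and Nash Regret

In round $t$ the learner draws a row $i_t\sim x_t$, and the opponent simultaneously chooses a column $j_t$. The learner observes $j_t$ and $r_t=A_{i_tj_t}+\eta_t$. We use the assumption of Lin (2025).

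> **(A)** The entries of $A$ lie in $[0,1]$. The noise variables are i.i.d., and $\mathbb Ee^{\theta\eta_t}\le e^{\theta^2/2}$ for all real $\theta$.

Let $w^t_{ij}$ be the list of rewards observed at entry $(i,j)$ before round $t$, and let $n^t_{ij}$ be its length. The mean of a list $w$ is $\bar w$. The empty list has mean $0$, as in O'Donoghue et al. (2021).

**Definition 1 (Nash Regret).** The regret of a learner is $\mathbb E\sum_{t=1}^T(V_A^*-r_t)$. Its worst-case regret is the supremum over all matrices and noise laws satisfying (A), and over all opponents who know $A$ and the past play.

The opponents in our lower bounds never see the learner's mutations. The upper bounds in Theorems 2 and 3 hold even if the opponent sees them, together with $x_t$, before moving.

## 3 Limits of Evolutionary Bandit Learning

### 3.1 Learning in Games with Entrywise Mutation

**Definition 2.** A *mutation operator* $M$ is a measurable map from finite lists of rewards to probability distributions on $\mathbb R$. It may depend on $m$ and $T$.

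> **Algorithm 1: Entrywise mutation with operator $M$**
>
> For $t=1,\dots,T$:
> 1. For all $i,j\in[m]$, independently draw $\tilde A^t_{ij}\sim M(w^t_{ij})$.
> 2. Set $x_t=x(\tilde A^t)$ and play $i_t\sim x_t$.
> 3. Append $r_t$ to the list of entry $(i_t,j_t)$.

On a list $w$ of length $n$, the operator of COEBL returns
$$\bar w+b_n+\frac{z}{1\vee n},\qquad b_n=\sqrt{\frac{cL}{(1\vee n)+1}},\qquad z\sim\mathcal N(0,1).\tag{1}$$

COEBL also has a selection step, which keeps $x_{t-1}$ exactly when it is still maximin for $\tilde A^t$. Matrices with several maximin strategies form a Lebesgue-null set (van Damme, 1991). Hence, for every operator with densities, selection and tie-breaking almost surely have no effect. In particular, COEBL is an instance of Algorithm 1.

**Definition 3.** Let $1\le B\le\beta$. An operator $M$ is *$(\beta,B)$-regular* if the following holds for all $a\in[0,1]$ and $0\le n<T$. When $w$ consists of $n$ independent $\mathcal N(a,1)$ samples and $X\sim M(w)$,
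$$\Pr\Big(|X-a|>\frac{\beta}{\sqrt{1\vee n}}\ \text{ or }\ |X|>B\Big)\le T^{-4}.$$

UCB, the greedy rule, Thompson sampling with independent standard Gaussian priors, and COEBL with any fixed $c$ are regular with $\beta=B=O(\sqrt{\log T})$. Clipping the outputs to $[0,1]$ gives $B=1$.

### 3.2 Regret Analysis of Entrywise Mutation

We use two opponents. The first punishes an operator that is sometimes pessimistic, and the second punishes one that is reliably optimistic. In both lemmas the noise is standard Gaussian.

For $v\in[1/2,1]$ and $k\in\{1,2\}$, define
$$A^{(k)}_{ij}=\begin{cases}v&\text{if } i\le2\text{ and }j<m,\\ v&\text{if }(i,j)=(k,m),\\0&\text{otherwise.}\end{cases}$$
Both games have value $v$. Let $\mathcal S$ be a measurable set of lists that contains every list of some length $n$. The *abandoning opponent* takes $j=1,\dots,m-1$ in turn and plays column $j$ as long as neither $w^t_{1j}$ nor $w^t_{2j}$ lies in $\mathcal S$. Afterwards it always plays column $m$.

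**Lemma 1.** *Let $M$ be $(\beta,B)$-regular, $20mn\le T$ and $24\beta/\sqrt T\le s\le1$. Let $D_t$ be the event that either $j_t\ne m$, or $\tilde A^t_{ij}\le v-s$ for some $i\le2$ and $j<m$. Suppose that $\Pr(D_t)\ge\pi\ge4/T$ for all $t>T/2$. Then the abandoning opponent forces regret at least $\pi sT/(160B)$ on $A^{(1)}$ or on $A^{(2)}$.*

For the second lemma, fix a sufficiently small absolute constant $\kappa>0$ and assume
$$\beta(\log T)^{3/2}\le\kappa\,m^{1/6}.\tag{2}$$
Let $n_*$ be the least power of two that is at least $2T/(Bm^2)+\lambda$. A *scale* is a power of two in $[\lambda,n_*]$. Put
$$q=m^{-1/6},\qquad s_n=\frac18\sqrt{\frac{\log m}{n}},\qquad s_*=s_{n_*}.$$
A list $w$ is *$n$-low* if it has length at most $n$ and $M(w)$ gives probability at least $q$ to $(-\infty,\frac12+s_n]$. Let $p_n(a)$ be the probability that an i.i.d. $\mathcal N(a,1)$ sequence has an $n$-low prefix, possibly the empty one.

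**Lemma 2.** *Let $M$ be $(\beta,B)$-regular and assume (2). Suppose that $p_n(1/2)\le q$ at every scale $n$. Consider the game whose first row is constantly $\frac12+s_*/8$ and whose other entries are $\frac12$. The uniformly random opponent forces regret at least $s_*T/(64B)$.*

**Theorem 1 (Main Result).** *Let $M$ be any $(\beta,B)$-regular operator and assume (2). There is a game with standard Gaussian noise, and an opponent, against which Algorithm 1 has regret at least*
$$\kappa\min\Big\{\frac TB,\ m\sqrt{\frac{T\log m}{B}}\Big\}.$$

*Sketch of Proof.* Suppose low lists are rare at mean $\frac12$. Then a mixture of rarely played rows dominates the best row in the mutated matrix, and Lemma 2 applies.

Otherwise, a change of measure shows that low lists remain fairly common at the larger mean $v=\frac12+2s_n$, where they are pessimistic. The abandoning opponent waits for such lists and freezes them. The frozen columns make the constraint from column $m$ slack, although that column alone distinguishes $A^{(1)}$ from $A^{(2)}$. The learner therefore errs in one of these games. Complete proofs of all results are in the appendix. ∎

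When $\beta$ is polylogarithmic in $T$, condition (2) asks only that $m$ exceed a polylogarithm of $T$, and the bound is $\tilde\Omega(m\sqrt T)$. Every game in the proof has a weakly dominant row, so the difficulty does not come from mixed equilibria.

The factor $\sqrt{\log m}$ is also of the right order. Let $M_0$ be the deterministic operator that returns $1$ on the empty list. On a list of length $n\ge1$ it returns
$$\bar w+\sqrt{2\ell_n/n}\ \text{ clipped to }[0,1],\qquad\text{where }\ell_n=\log\max\{m^2,T/n\}.$$

**Theorem 2.** *The operator $M_0$ is $(5\sqrt{\log T},1)$-regular. For all $m\ge2$ and $T\ge2m^2$, its worst-case regret is $O(m\sqrt{T\log m})$.*

Since regret never exceeds $T$, the two theorems give the following.

**Corollary 1.** *Fix a constant $B\ge1$, and let $\beta\ge\max\{B,5\sqrt{\log T}\}$ satisfy (2). The optimal worst-case regret over all $(\beta,B)$-regular operators is $\Theta(\min\{T,m\sqrt{T\log m}\})$. A deterministic operator attains this order.*

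The lower bound depends on the entries being treated separately, as a constrained version of EXP3 shows.

**Proposition 1.** *There is a learner that draws $\tilde A^t\in[0,1]^{m\times m}$ from a joint distribution depending on the whole history, plays $x(\tilde A^t)$, and has worst-case regret $O(\sqrt{mT\log m\log T})$. With probability at least $1-T^{-2}$, it satisfies $|\tilde A^t_{ij}-A_{ij}|\le9\sqrt{\log T/(1\vee n^t_{ij})}$ for all $i,j,t$.*

## 4 The Critical Mutation Rate of COEBL

For the operator (1) we do not need condition (2), so small games are included.

**Theorem 3.** *Fix $c>0$. Let $m\ge2$ and $T\ge Cm^2\log T$, where $C$ is sufficiently large. Both $C$ and the implied constants below depend only on $c$.*

1. *If $(mT)^c\ge T^2$, and in particular if $c\ge2$, the worst-case regret of COEBL is $\Theta(m\sqrt{T\log T})$.*
2. *If $(mT)^c<T^2$, it is $\tilde\Theta(\min\{T,(mT)^{1-c/4}\})$.*
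3. *If the random term is deleted from (1), the worst-case regret is $O(m\sqrt{T\log T})$ whenever $c\ge1$.*

*Sketch of Proof.* After one observation, an entry has mutated error $\eta+z+\sqrt{cL/2}$. With Gaussian noise, $\eta+z$ has variance 2, so the error is negative with probability about $e^{-cL/8}\approx(mT)^{-c/4}$. No other count is worse in the exponent. The abandoning opponent can keep $m-1$ entries at count one for the rest of the game. ∎

Thus every $c<2$ already fails to give $\tilde O(\sqrt T)$ regret on $2\times2$ games. The critical value $c=2$ is the one used in the rock-paper-scissors experiments of Lin (2025). If $m=T^a$ with $0<a<1/2$, the threshold becomes $2/(1+a)$, and the regret is linear up to logarithms when $c\le4a/(1+a)$.

## 5 Conclusion and Discussion

The mutation rate in the guarantee for COEBL can be lowered from 8 to 2, and no further uniformly in $m$. In large games, no entrywise operator with polylogarithmic $\beta$ improves the regret by more than logarithmic factors. These are worst-case statements, and they are compatible with the empirical advantages reported by Lin (2025).

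Theorem 1 assumes that the same operator is used for all entries and rounds, and that ties are broken by least norm. We have not optimised its constants, which require $m$ to be very large. We do not know whether the dependence on $B$ is necessary when $B$ grows. The learner of Proposition 1 is inefficient, and a practical joint mutation with the same regret would be of interest.

## References

- K. Abe, K. Ariu and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
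- Q. Cui and S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. NeurIPS, 2022.
- S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- S. Lin. Randomised optimism via competitive co-evolution for matrix games with bandit feedback. arXiv:2505.13562, 2025.
- Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
- A. Maiti, K. Jamieson and L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2023.
- B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. UAI, 2021.
- E. van Damme. *Stability and Perfection of Nash Equilibria*. Springer, 1991.
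- K. Zhang, S. Kakade, T. Başar and L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. arXiv:2007.07461, 2020.
- Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

## A Appendix

### A.1 Summary of Regret Bounds

Each row holds under the hypotheses of the cited result.

| Learner | Worst-case regret | Source |
|---|---|---|
| Best unrestricted learner | $\tilde\Theta(\sqrt{mT})$ | Auer et al. (2002) |
| Joint mutation | $\tilde O(\sqrt{mT})$ | Proposition 1 |
| Any entrywise operator, $\beta$ polylogarithmic | $\tilde\Omega(m\sqrt T)$ | Theorem 1 |
| Best entrywise operator, $B$ constant | $\Theta(\min\{T,m\sqrt{T\log m}\})$ | Corollary 1 |
| COEBL, $c\ge2$ | $\Theta(m\sqrt{T\log T})$ | Theorem 3 |
| COEBL, $c<2$ and $m$ fixed | $\tilde\Theta(T^{1-c/4})$ | Theorem 3 |

### A.2 Technical Lemmas

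We use the usual reward-stack model. Each entry has an independent i.i.d. stack of rewards, and its current list is a prefix of that stack. The mutation $\tilde A^t_{ij}$ is the quantile function of $M(w^t_{ij})$ evaluated at a fresh uniform variable $U^t_{ij}$.

For a regular operator under standard Gaussian noise, let $G$ be the event that
$$|\tilde A^t_{ij}-A_{ij}|\le\beta\big/\sqrt{1\vee n^t_{ij}}\quad\text{and}\quad|\tilde A^t_{ij}|\le B\qquad\text{for all }i,j,t.$$
A union bound over entries, rounds and prefix lengths gives $\Pr(G^c)\le m^2T^2T^{-4}\le1/(2T)$.

**Lemma 3.** *Let $Y$ be a sum of independent indicators.*

1. *Each of the events $Y\ge2\mathbb EY+\lambda$ and $Y\le\mathbb EY/2-\lambda$ has probability at most $T^{-4}$.*
2. *Let $N^t_i=\sum_jn^t_{ij}$. Against the uniformly random opponent, with probability at least $1-T^{-2}$,*
$$\frac{N_i^t}{2m}-\lambda\le n^t_{ij}\le\frac{2N^t_i}{m}+\lambda\qquad\text{for all }i,j,t.\tag{3}$$

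*Proof.* Part 1 follows from Markov's inequality and $\mathbb Ee^{\pm Y}\le\exp((e^{\pm1}-1)\mathbb EY)$.

For part 2, the column $j_t$ is independent of $i_t$ and of the past. The columns met on successive plays of row $i$ are therefore i.i.d. uniform. Apply part 1 to every $i$, $j$ and prefix length. The total failure probability is at most $2m^2T\cdot T^{-4}\le T^{-2}$. ∎

**Lemma 4.** *The regret of Algorithm 1 is at most*
$$mT\max_{i,j,t}\mathbb E(A_{ij}-\tilde A^t_{ij})_+\;+\;\mathbb E\sum_t(\tilde A^t-A)_{i_tj_t}.\tag{4}$$

*Proof.* Let $x^*$ be maximin for $A$. Since $x_t$ is maximin for $\tilde A^t$,
$$x_t^\top\tilde A^te_{j_t}\ge\min_j(x^*)^\top\tilde A^te_j\ge V_A^*-\sum_j\sum_ix_i^*(A_{ij}-\tilde A^t_{ij})_+ .$$
Given the past, $\tilde A^t$ and $j_t$, the row $i_t$ has law $x_t$. Subtract $x_t^\top Ae_{j_t}$, take expectations and sum over $t$. ∎

**Lemma 5.** *Assume (A). Let $\bar\eta^t_{ij}$ be the mean noise in $w^t_{ij}$, taken to be $0$ for the empty list.*

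1. *We have $\mathbb E\sum_t(\bar\eta^t_{i_tj_t})_+\le3m\sqrt T$.*
2. *Fix $i,j,t$, and write $n=n^t_{ij}$ and $\bar\eta=\bar\eta^t_{ij}$. Let $z\sim\mathcal N(0,1)$ be independent of the past and let $\sigma\in\{0,1\}$. For any real sequence $(b_h)$, integer $k\ge1$ and $\theta>0$,*
$$\mathbb E\Big[\Big(-\bar\eta-b_n-\frac{\sigma z}n\Big)_+;\ k\le n<2k\Big]\le\frac1{e\theta k}\max_{k\le h<2k}\exp\Big(\frac{(h+\sigma)\theta^2}2-\theta hb_h\Big).$$

*Proof.* Each pair of an entry and a count occurs at most once in the first sum. For every $\theta>0$, its expectation is therefore at most
$$T\theta+m^2\sum_{n\ge1}\int_\theta^\infty e^{-nu^2/2}\,du\le T\theta+m^2\int_\theta^\infty\frac{2}{u^2}\,du=T\theta+\frac{2m^2}\theta.$$
Take $\theta=m/\sqrt T$.

For part 2, use $u_+\le e^{\theta nu}/(e\theta n)$ and integrate out $z$. What remains is at most the stated bound times $\exp(-\theta n\bar\eta-n\theta^2/2)$. As a process in $t$, this factor is a supermartingale starting from 1. ∎

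### A.3 Omitted Proofs

#### Proof of Lemma 1

Run the learner on both games with the same noise stacks, the same variables $U^t_{ij}$ and the same randomness for drawing rows. The runs coincide until column $m$ is first played. From then on, the lists of the other columns are frozen. Thus $j_t$, the first $m-1$ columns of $\tilde A^t$ and the event $D_t$ are the same in both runs.

Let $Z_k$ count the rounds of run $k$ in which a zero entry is played. The regret of that run is $v\,\mathbb EZ_k\ge\mathbb EZ_k/2$. If $\Pr(Z_k>T/10)\ge\pi/8$ for some $k$, this is at least $\pi T/160$ and we are done.

Otherwise, let $F$ be the event that $G$ holds in both runs and $Z_1,Z_2\le T/10$. Then $\Pr(F^c)\le1/T+\pi/4\le\pi/2$. Fix $t>T/2$ and work on $F\cap D_t$, which has probability at least $\pi/2$.

At most $2mn\le T/10$ rounds use rows 1 and 2 of the first $m-1$ columns. So in run $k$,
$$n^t_{km}\ge T/2-1-T/5\ge T/9 .$$
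Consequently $j_t=m$ and $\tilde A^t_{km}\ge v-3\beta/\sqrt T\ge v-s/8$.

Let $x^{(k)}$ be the strategy of run $k$ in round $t$, and put $\alpha=s/(8B)$. Suppose, for a contradiction, that $x^{(k)}_k\ge1-\alpha$ for both $k$. In every mutated column, the payoff of $x^{(k)}$ is then within $2B\alpha=s/4$ of the entry in row $k$. In particular, $x^{(k)}$ earns at least $v-3s/8$ against the mutated column $m$ of its own run.

Define $\phi(x)=\min_{j<m}x^\top\tilde A^te_j$. This concave function is common to both runs. Let $x^\circ$ be its least-norm maximiser. We claim that
$$\phi(x^{(k)})<v-3s/8\quad\Longrightarrow\quad x^{(k)}=x^\circ.\tag{5}$$
Indeed, under this hypothesis the objective of run $k$ equals $\phi$ in a neighbourhood of $x^{(k)}$. So $x^{(k)}$ is a local maximiser of $\phi$, and hence a global one. It also locally minimises the norm on the convex set of maximisers of $\phi$, which proves (5).

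On $D_t$, some entry in row 1 or 2 of the first $m-1$ columns is at most $v-s$. By symmetry, say it is in row 1. Then $\phi(x^{(1)})\le v-3s/4$, so $x^{(1)}=x^\circ$ by (5). It follows that $\phi(x^{(2)})\le\phi(x^\circ)\le v-3s/4$, so $x^{(2)}=x^\circ$ as well. This is impossible because $\alpha<1/2$.

Hence, on $F\cap D_t$, one of the two strategies puts probability at least $\alpha$ on zero entries of the column played. Summing over $t>T/2$ gives
$$\mathbb EZ_1+\mathbb EZ_2\ge\frac T2\cdot\frac\pi2\cdot\frac s{8B}.$$
One of the runs therefore has regret at least $\pi sT/(128B)$. ∎

#### Proof of Lemma 2

We first record some consequences of (2). It implies $m\ge\kappa^{-6}$ and $\beta^2\log T\le\kappa^2m^{1/3}$. From $n_*\le4T/m^2+2\lambda$ and $T\ge2m^2$ we get $mn_*/T\le(4+\lambda)/m$. Also, every scale satisfies $n\ge\lambda\ge8\log m$. For small $\kappa$ and every scale $n$, these facts give
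$$20mn_*\le T,\qquad32\beta\sqrt{m/T}\le s_*\le s_n\le\tfrac14,\qquad\lambda\le qm,\qquad B\lambda\le m.\tag{6}$$
There are at most $2\log T$ scales.

Consider two events, each required for every scale $n$, column $j$ and round $t$.

- **(a)** At most $2qm+\lambda$ rows $i\ge2$ have an $n$-low prefix in the stack of entry $(i,j)$.
- **(b)** At most $2qm+\lambda$ rows $i$ have $\tilde A^t_{ij}\le\frac12+s_n$ while $n^t_{ij}\le n$ and $w^t_{ij}$ is not $n$-low.

The indicators in (a) are independent with mean at most $q$, by hypothesis. The same holds in (b) conditionally on the past, by the definition of an $n$-low list. By Lemma 3 and a union bound, the events $G$, (3), (a) and (b) hold together with probability at least $1/2$.

We show that on these events, rows $2,\dots,m$ are played at least $T/(4B)$ times in total. Each such play costs $s_*/8$, so this proves the lemma. Suppose they are played fewer times, and fix $t>T/2$.

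*A mixture of rarely played rows looks good.* At least $m-1-m/4\ge m/2$ rows $i\ge2$ have $N_i^t\le T/(Bm)$. Assign to each the least power of two that is at least $2N^t_i/m+\lambda$. This number is a scale. Some scale $n$ is therefore assigned to a set $I$ of at least $m/(4\log T)$ rows.

For $i\in I$ and every $j$, (3) gives $n/8-5\lambda/4\le n^t_{ij}\le n$. Considering $n\le20\lambda$ and $n>20\lambda$ separately, we get $1\vee n^t_{ij}\ge n/(20\lambda)$. By $G$,
$$\tilde A^t_{ij}\ge\tfrac12-\beta\sqrt{20\lambda/n}\ge\tfrac12-72\beta\sqrt{\log T}\,s_n .$$

By (a) and (b), in each column at most $4qm+2\lambda\le6qm$ rows of $I$ have a mutated entry at most $\frac12+s_n$. They form a fraction at most $24q\log T$ of $I$. Using (2), we obtain for every column $j$
$$\frac1{|I|}\sum_{i\in I}\tilde A^t_{ij}\ge\frac12+s_n\Big(1-73\cdot24\,q\beta(\log T)^{3/2}\Big)\ge\frac12+\frac{s_*}2 .$$

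*The first row looks worse.* We have $N^t_1\ge T/2-1-T/4\ge T/5$, so (3) gives $n^t_{1j}\ge T/(16m)$. By $G$ and (6), for every $j$,
$$\tilde A^t_{1j}\le\frac12+\frac{s_*}8+4\beta\sqrt{\frac mT}\le\frac12+\frac{s_*}4 .$$

Row 1 of $\tilde A^t$ is thus strictly dominated by a mixture of other rows, and $x_t$ gives it no weight. This holds for every $t>T/2$, contradicting our supposition. ∎

#### Proof of Theorem 1

We show that some game and opponent force regret at least $s_*T/(320B)$. If $p_n(1/2)\le q$ at every scale, this follows from Lemma 2.

Otherwise, take a scale $n$ with $p_n(1/2)>q$. Set $s=s_n$ and $v=\frac12+2s\le1$. The event defining $p_n$ depends only on the first $n$ samples. The likelihood ratio of $\mathcal N(\frac12,1)^{\otimes n}$ to $\mathcal N(v,1)^{\otimes n}$ has second moment $e^{4ns^2}=m^{1/16}$ under the latter law. By the Cauchy–Schwarz inequality,
$$p_n(v)\ge p_n(1/2)^2\,m^{-1/16}\ge m^{-1/3-1/16}.$$

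Let $\mathcal S$ consist of the $n$-low lists and all lists of length $n$. Call a column $j<m$ *marked* if the stacks of both $(1,j)$ and $(2,j)$ have an $n$-low prefix. The number $Y$ of marked columns is binomial with parameters $m-1$ and $p_n(v)^2$.

In a marked column, the first prefix of either stack that lies in $\mathcal S$ is $n$-low. So when the column is abandoned, one of its two lists is frozen in an $n$-low state, whatever the learner has done. In each later round, that entry mutates to a value at most $\frac12+s=v-s$ with probability at least $q$. Conditioning on all stacks and on the past, we get
$$\Pr(D_t^c)\le\mathbb E(1-q)^Y=\big(1-q\,p_n(v)^2\big)^{m-1}\le\exp\big(-(m-1)m^{-23/24}\big)\le\tfrac12 .$$
By (6), Lemma 1 applies with $\pi=1/2$. It gives regret at least $sT/(320B)\ge s_*T/(320B)$.

It remains to estimate $s_*$, using $n_*\le4T/(Bm^2)+2\lambda$.

- If $T/(Bm^2)\ge\lambda$, then $n_*\le6T/(Bm^2)$, so $s_*T/B\ge\frac1{20}m\sqrt{T\log m/B}$.
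- Otherwise $T\le B\lambda m^2\le m^3$. Then $n_*\le6\lambda\le72\log m$, so $s_*T/B\ge T/(68B)$. ∎

#### Proof of Theorem 2

In this proof write $b_n=\sqrt{2\ell_n/n}$. Clipping to $[0,1]$ increases neither the positive nor the negative part of the error.

We have $b_n\le\sqrt{2\log T/n}$. The mean of $n$ noise variables exceeds $\sqrt{10\log T/n}$ in absolute value with probability at most $2T^{-5}$. Since $\sqrt2+\sqrt{10}<5$, the operator is regular as claimed.

*First term of (4).* Unvisited entries contribute nothing. For $k=1,2,4,\dots$, apply part 2 of Lemma 5 with $\sigma=0$ and $\theta=\sqrt{\ell_{2k}/k}$. With $r=\sqrt{h/k}\in[1,\sqrt2)$, the exponent is at most
$$\ell_{2k}\big(r^2/2-\sqrt2\,r\big)\le-\tfrac34\ell_{2k}.$$
Put $k_0=T/(2m^2)$, so that $e^{-\ell_{2k}}=m^{-2}\min\{1,k/k_0\}$. Summing a geometric series on each side of $k_0$ gives
$$\mathbb E(A_{ij}-\tilde A^t_{ij})_+\le\sum_{k=1,2,4,\dots}\frac{\min\{1,k/k_0\}^{3/4}}{m^{3/2}\sqrt k}=O\Big(\frac1{\sqrt{mT}}\Big).$$
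The first term is therefore $O(\sqrt{mT})$.

*Second term of (4).* First visits contribute at most $m^2\le m\sqrt T$. The noise contributes at most $3m\sqrt T$ by Lemma 5. Let $n_0=T/m^2$. Each bonus at a count $n\ge n_0$ is at most $2\sqrt{\log m/n_0}$, so these bonuses sum to at most $2m\sqrt{T\log m}$. The remaining bonuses sum to at most
$$m^2\int_0^{n_0}\sqrt{\frac{4\log m+2\log(n_0/u)}u}\,du=O\big(m^2\sqrt{n_0\log m}\big)=O\big(m\sqrt{T\log m}\big).\qquad∎$$

#### Proof of Proposition 1

Let $\Lambda=\sqrt{8\log T}$. Let $\mathcal C_t$ be the set of matrices with entries in $\{0,1/T,\dots,1\}$ whose $(i,j)$ entry is within $2\Lambda/\sqrt{1\vee n^t_{ij}}$ of $\bar w^t_{ij}$ for all $i,j$. Let $K_t$ be the convex hull of $\{x(P):P\in\mathcal C_t\}$.

Start from the uniform distribution $\nu_1$. In round $t$, the learner does the following.

1. Let $\bar x_t$ minimise $\mathrm{KL}(\cdot,\nu_t)$ over $K_t$.
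2. Draw $\tilde A^t\in\mathcal C_t$ so that $x(\tilde A^t)$ has mean $\bar x_t$, and play $x(\tilde A^t)$.
3. Clip $1+\Lambda-r_t$ to $[0,1+2\Lambda]$, call the result $d_t$, and put $g_t=d_te_{i_t}/\bar x_t(i_t)$.
4. Set $\nu_{t+1}(i)\propto\bar x_t(i)e^{-\gamma g_t(i)}$, where $\gamma=\sqrt{\log m/(mT)}/\Lambda$.

If $K_t$ has no point of finite divergence, the learner uses arbitrary matrices from then on.

With probability at least $1-T^{-2}$, all empirical means are always within $\Lambda/\sqrt{1\vee n^t_{ij}}$ of the truth. Let $A'$ be the rounding of $A$ to the grid and let $u=x(A')$. On this event $u\in K_t$ for all $t$, and every matrix in $\mathcal C_t$ has the stated accuracy. Moreover, $u^\top Ae_j\ge V_A^*-2/T$ for all $j$.

We use two standard inequalities (Lattimore and Szepesvári, 2020, Chapters 11, 26 and 28). For nonnegative $g_t$,
$$\gamma\langle\bar x_t-u,g_t\rangle\le\mathrm{KL}(u,\bar x_t)-\mathrm{KL}(u,\nu_{t+1})+\frac{\gamma^2}2\sum_i\bar x_t(i)g_t(i)^2 .$$
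If $u\in K_t$, then $\mathrm{KL}(u,\bar x_t)\le\mathrm{KL}(u,\nu_t)$.

Sum over the rounds with $u\in K_1\cap\dots\cap K_t$, a condition determined before round $t$. In these rounds the divergences stay finite, so $\bar x_t$ is defined and is positive on the support of $u$. Given the past and $j_t$, the row $i_t$ has law $\bar x_t$. Thus $g_t(i)$ has mean within $2T^{-4}$ of $1+\Lambda-A_{ij_t}$ on the support of $\bar x_t$.

Rounding, clipping and all other rounds cost $O(1)$ in expectation. The regret is therefore at most
$$\frac{\log m}\gamma+\frac\gamma2mT(1+2\Lambda)^2+O(1)=O\big(\sqrt{mT\log m\log T}\big).\qquad∎$$

#### Proof of Theorem 3

Here $b_n$ is as in (1), and
$$\delta=e^{-cL/8}=2^{-c/8}(mT)^{-c/4}.$$
Note that $L=\Theta(\log T)$, and that taking $C$ large forces $T$ to be large.

*Upper bounds in parts 1 and 2.* Let $\zeta$ be the largest absolute value among the $m^2T$ Gaussians used for mutation, so $\mathbb E\zeta\le\sqrt{2L}$. We have
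$$(\tilde A^t-A)_{ij}\le(\bar\eta^t_{ij})_++\frac{\sqrt{cL}+\zeta}{\sqrt{1\vee n^t_{ij}}}.$$
By Cauchy–Schwarz, $\sum_t(1\vee n^t_{i_tj_t})^{-1/2}\le m^2+2m\sqrt T$. With Lemma 5, the second term of (4) is $O(m\sqrt{TL})$.

For the first term, apply part 2 of Lemma 5 with $\sigma=1$ and $\theta=\frac12\sqrt{cL/(k+1)}$, for $k=1,2,4,\dots$. Writing $r=\frac12\sqrt{(h+1)/(k+1)}\in[\frac12,\frac1{\sqrt2}]$, the exponent is
$$cL\Big(\frac{r^2}2-\frac{rh}{h+1}\Big).$$
For $h=1$ this equals $-cL/8$. For $h\ge2$ it is at most $cL(r^2/2-2r/3)\le-cL/5$. The prefactors are $O(k^{-1/2})$, so positive counts contribute $O(\delta)$ in total. Count zero contributes at most
$$\mathbb E(1-b_0-z)_+\le\frac{e^{b_0-b_0^2/2}}{eb_0}\le\frac{e^{-b_0^2/4}}{b_0}=O(\delta).$$
Hence the regret is $O(m\sqrt{TL}+(mT)^{1-c/4})$, and it is also at most $T$. Since $(mT)^{1-c/4}\le m\sqrt T$ exactly when $(mT)^c\ge T^2$, both upper bounds follow.

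*Part 3.* Take $\sigma=0$ and $\theta=\sqrt{cL/(2k)}$ instead. With $r=\sqrt{h/(2k)}\in[1/\sqrt2,1)$, the exponent is $cL\big(r^2/2-r\sqrt{h/(h+1)}\big)$. This equals $-cL/4$ for $h=1$ and is smaller for $h\ge2$. When $c\ge1$ we have $b_0\ge1$, so count zero contributes nothing. The first term of (4) is then $O((mT)^{1-c/2})=O(\sqrt{mT})$, and the second is bounded as before.

*Lower bound in part 2.* Use standard Gaussian noise and the abandoning opponent with $v=1$, $n=1$ and $\mathcal S$ the set of lists of length one. Put $s=L^{-1/2}$ and take $\beta=B=O(\sqrt L)$.

An abandoned column $j$ has exactly one observation $1+\eta^{(j)}$ in its first two rows. Whether a round closes a column is determined before its noise is drawn. So the $\eta^{(j)}$ are independent standard Gaussians, once we supply independent ones for columns not closed before round $t$. The corresponding mutated entry is $1+\eta^{(j)}+b_1+z$ with a fresh $z$. It is at most $1-s$ with probability
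$$\rho=\Pr\big(\mathcal N(0,2)\le-b_1-s\big)=\Omega(\delta/\sqrt L),$$
because $(b_1+s)^2/4=cL/8+O(1)$. Therefore
$$\Pr(D_t)\ge1-(1-\rho)^{m-1}\ge\tfrac14\min\{1,m\rho\}=:\pi .$$
In this regime $\delta=\Omega(T^{-1/2})$, so all hypotheses of Lemma 1 hold for large $T$. The regret is
$$\Omega(\pi T/L)=\Omega\big(\min\{T,(mT)^{1-c/4}\}/L^{3/2}\big).$$

*Lower bound in part 1.* Let $\varepsilon=10^{-4}$, $h=\varepsilon T/m^2$ and $g=\sqrt{cL/(5h)}$. Choose $C$ so that $h\ge\max\{\lambda+2,cL\}$. Let the first row of $A$ be constantly $g/8$, and let all other entries be $0$. Use the uniformly random opponent and zero noise, which (A) permits.

For $t>T/2$, let $H_t$ be the event that (3) holds at time $t$ and that rows $2,\dots,m$ have so far been played at most $\varepsilon T$ times. This event is determined before round $t$. On $H_t$:

- The least played row $i\ge2$ has $n^t_{ij}\le4h+\lambda$ for all $j$, so its bonuses are at least $g$.
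- Row 1 has $n^t_{1j}\ge T/(8m)$ for all $j$, so its bonuses are at most $g\sqrt{40\varepsilon/m}\le g/20$.

At any count $n$ we have $(1\vee n)^2b_n^2\ge cL/2$. Since $\delta\le T^{-1/2}$ in this regime,
$$\Pr\Big(\frac{|z|}{1\vee n}>\frac34b_n\Big)\le2e^{-9cL/64}=2\delta^{9/8}\le2T^{-9/16}.$$
As $m\le\sqrt T$, with conditional probability at least $1/2$ none of the $2m$ entries in these two rows has such a deviation. Every mutated entry of row $i$ is then at least $g/4$, while every mutated entry of row 1 is at most $g/8+7g/80<g/4$. So row 1 is not played.

Let $Z$ be the total number of plays of rows $2,\dots,m$. We have shown that
$$\mathbb EZ\ge\frac12\sum_{t>T/2}\Pr(H_t)\ge\frac T4\big(1-T^{-2}-\Pr(Z>\varepsilon T)\big).$$
If $\Pr(Z>\varepsilon T)<1/2$, this gives $\mathbb EZ\ge T/10$. Otherwise $\mathbb EZ\ge\varepsilon T/2$. In both cases the regret is $\frac g8\,\mathbb EZ=\Omega(m\sqrt{TL})$. ∎
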